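\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asm}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\ve}[1]{\left\Vert #1\right\Vert}
\newcommand{\an}[1]{\left\langle #1\right\rangle}
\newcommand{\pdata}{P_{\textup{data}}}
\newcommand{\etv}{\ep_{\textup{TV}}}
\newcommand{\ew}{\ep_{\textup{W}}}
\newcommand{\wO}{\widetilde O}

\title{Convergence of score-based generative modeling\\ from a tangent-line inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Lu, and Tan showed that denoising diffusion models with $L^2$-accurate scores converge in polynomially many steps, in Wasserstein distance for any bounded data distribution and in TV distance for smooth ones. We give a short proof for the same sampler, with weaker requirements on the score error and a number of steps nearly linear in the dimension. The log-likelihood ratio of a Gaussian mixture to a Gaussian is convex, and one application of the tangent-line inequality to this function controls the error of a step. The proof uses no stochastic calculus, no functional inequality, and no I-MMSE or de Bruijn identity. We also show that two supplementary claims of Lee, Lu, and Tan, made under an extra Hessian bound, fail as stated, and we prove corrected versions.
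\end{abstract}

\section{Introduction}

Score-based generative modeling produces samples by undoing a noising process, guided by learned gradients of the log-densities of the noised data \cite{HJA20,SSK21}. The distributions to which it is applied may have many modes and need not have a density. Lee, Lu, and Tan \cite{LLT23} proved that neither feature prevents convergence in polynomially many steps. Several shorter analyses have appeared since, and the shortest rely on an identity describing how some quantity evolves as the noise level varies continuously. Our aim is a proof that compares just two noise levels at a time and needs only convexity to do so.

\subsection{Problem setting}

Let $X_0\sim\pdata$ on $\R^d$, and let $(X_t)$ be the Ornstein--Uhlenbeck process started at $X_0$. We use only its transitions: for $u<t$,
\begin{equation}\label{e:forward}
X_t=e^{-(t-u)/2}X_u+\sqrt{1-e^{-(t-u)}}\,\zeta,
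\end{equation}
where $\zeta\sim N(0,I_d)$ is independent of the process up to time $u$. In particular,
\begin{equation}\label{e:OU}
X_t=m_tX_0+\sigma_t\xi_t,\qquad m_t=e^{-t/2},\quad \sigma_t^2=1-e^{-t},
\end{equation}
with $\xi_t\sim N(0,I_d)$ independent of $X_0$. For $t>0$, write $p_t$ for both the law and the density of $X_t$. We are given an estimate $s(x,t)$ of the score $\nabla\ln p_t(x)$, with error
\[
\ep_t^2:=\E\ve{s(X_t,t)-\nabla\ln p_t(X_t)}^2 .
\]
The task is to bound the distance from $\pdata$ to the output of a sampler that starts from Gaussian noise and uses $s$ to step backwards in time.

\subsection{Prior work on convergence guarantees}

The proof in \cite{LLT23} derives a differential inequality for a $\chi^2$-divergence under $L^\infty$ score error. It modifies the data distribution into a mixture whose components satisfy log-Sobolev inequalities, bounds the resulting change in the score, and passes to $L^2$ error by discarding bad sets. The concurrent work \cite{CCL23} uses Girsanov's theorem and an approximation argument. That approach was refined in \cite{CLL23} and in \cite{BDDD24}, where stochastic localization yields $\wO(d/\ep^2)$ steps for TV error $\ep$ with early stopping. A longer discrete-time analysis of a closely related sampler gives $\wO(d/\ep)$ steps \cite{LY24}.

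The simplest earlier proof we know, and the closest to ours, is that of Reeves and Pfister \cite{RP25}. They apply the chain rule for KL divergence in discrete time and express the result through differential entropies and mutual information. The I-MMSE theorem \cite{GSV05} turns the mutual information into an integral of the minimum mean-squared error (MMSE), which they compare with a Riemann sum by monotonicity. Aghapour and Bayraktar \cite{AB26} also use this integral, and Wainwright \cite{Wai26} gives a short proof of a bound in terms of the derivative of the MMSE. These works treat a discretization adapted to stochastic localization, whose drift coefficient and noise variance differ from those in \cite{LLT23}.

\subsection{Our contributions}

We keep the outer steps of \cite{RP25}, namely the chain rule, a geometric grid, and a telescoping sum of mean-squared errors. We replace the middle of that argument (entropies, mutual information, the I-MMSE theorem, and the comparison with an integral) by Jensen's inequality and the single line~\eqref{e:tangent}. This line handles the discretization error and the score error together, and nothing is differentiated or integrated in time. The only facts about KL divergence that we import are the chain rule and Pinsker's inequality.

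The contribution is the proof. The step count is of the order found in \cite{BDDD24}, and the inequality in~\eqref{e:tangent} also follows, with a better constant, from the Gaussian log-Sobolev inequality \cite{Gro75}. Our observation is that the case needed here has an immediate proof. It is in the spirit of the transport proof of the log-Sobolev inequality \cite{Cor02}, but it needs no transport map, because a Gaussian mixture is already coupled to a Gaussian.

\section{Main results}\label{s:main}

We study the sampler of \cite{LLT23}: denoising diffusion probabilistic modeling (DDPM) with the exponential integrator \cite{ZC23}, with diffusion coefficient $g\equiv1$ as in their theorems. Fix times $T=\tau_0>\dots>\tau_N=\delta>0$, which correspond to their $t_k=T-\tau_k$, and put $h_k=\tau_k-\tau_{k+1}$. Draw $z_0\sim N(0,\sigma_T^2I_d)$ and iterate
\begin{equation}\label{e:ei}
z_{k+1}=z_k+(e^{h_k/2}-1)\bigl(z_k+2s(z_k,\tau_k)\bigr)+\sqrt{e^{h_k}-1}\,\eta_{k+1},
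\end{equation}
with independent $\eta_k\sim N(0,I_d)$. Let $q$ be the law of $z_N$.

\begin{asm}[$L^2$ score error]\label{a:score}
At each grid time $t$, $\ep_t^2\le\ep_\sigma^2/\sigma_t^4$.
\end{asm}

\begin{asm}[Bounded support]\label{a:bd}
$\ve{X_0}\le R$ almost surely.
\end{asm}

\begin{asm}[Smoothness]\label{a:smooth}
$\pdata$ has density $e^{-V}$, and $\nabla V$ is $L$-Lipschitz.
\end{asm}

The following theorems correspond to Theorems 2.1--2.3 of \cite{LLT23}. Throughout, $0<\etv<1$ and $0<\ew\le R$. The notation $\wO$ hides constants and logarithms of the parameters, which the proofs give explicitly.

\begin{thm}[Wasserstein+TV error for bounded data]\label{t:tvw}
Under Assumptions~\ref{a:score} and~\ref{a:bd} with $R\ge\sqrt d$, there is a grid of $N=\wO(d/\etv^2)$ steps with the following property. If $\ep_\sigma=\wO(\etv\ew/R)$, then
\[
\TV(q,p_\delta)\le\etv\qquad\text{and}\qquad W_2(p_\delta,\pdata)\le\ew .
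\]
\end{thm}

For a bound in $W_2$ alone, the algorithm of \cite{LLT23} takes a radius as input and resets any output outside that radius to $0$. We supply the radius $2R$ and call the resulting law $\widehat q$. The margin matters: for data on the sphere of radius $R$, truncating at $R$ itself would reset about half of the mass even of $p_\delta$, when $\delta$ is small.

\begin{thm}[Wasserstein error for bounded data]\label{t:w}
Under Assumptions~\ref{a:score} and~\ref{a:bd} with $R\ge\sqrt d$, there is a grid of $N=\wO(dR^4/\ew^4)$ steps for which $\ep_\sigma=\wO(\ew^3/R^3)$ implies $W_2(\widehat q,\pdata)\le\ew$.
\end{thm}

\begin{thm}[TV error for smooth data]\label{t:tv}
Let Assumptions~\ref{a:score} and~\ref{a:smooth} hold, and suppose $R=\max\{\sqrt d,\E\ve{X_0}\}$ is finite. There is a grid of $N=\wO(d/\etv^2)$ steps for which
\[
\ep_\sigma=\wO\Bigl(\min\Bigl\{\frac{\etv^{3/2}}{\sqrt{Ld}},\frac{\etv^2}{R}\Bigr\}\Bigr)
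\qquad\text{implies}\qquad \TV(q,\pdata)\le\etv .
\]
\end{thm}

The corresponding thresholds for $\ep_\sigma$ in \cite{LLT23} are listed below, up to logarithms. The last column assumes in addition that
\begin{equation}\label{e:hess}
\ve{\nabla^2\ln p_t(x)}\le C/\sigma_t^2\quad\text{for all $x$ and $t>0$, where }C\ge R^2 .
\end{equation}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
 & This paper & \cite{LLT23} & \cite{LLT23} with~\eqref{e:hess}\\
\midrule
Theorem~\ref{t:tvw} & $\etv\ew/R$ & $\etv^{6.5}\ew^5/(R^9d^{2.25})$ & $\etv^4/(C^2d)\quad(*)$\\
Theorem~\ref{t:w} & $\ew^3/R^3$ & $\ew^{18}/(R^{22}d^{2.25})$ & $\ew^8/(C^2R^8d)$\\
Theorem~\ref{t:tv} & $\min\{\etv^{3/2}/\sqrt{Ld},\ \etv^2/R\}$ & $\etv^{11.5}/(R^{14}d^{2.25}L^5)$ & $\etv^4/(C^2d)\quad(*)$\\
\bottomrule
\end{tabular}
\end{center}
Our thresholds are at least as large as all four unstarred ones, up to constants, so those statements follow. (Appendix~\ref{s:compare} checks the case $L<1$.) Theorem~\ref{t:tv} also drops their assumption of subexponential tails. Its step count is logarithmic in $L$, whereas the general count in \cite[Theorem 7.3]{LLT23} is polynomial in $L$.

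The two starred claims are false as stated, by Proposition~\ref{p:counter}. They become true once the thresholds are multiplied by $\ew$ and $\min\{1,L^{-1/2}\}$ respectively, and they then follow from our theorems without~\eqref{e:hess}. These powers of $\ew$ and $L$ are optimal.

\section{Proof overview}

By the chain rule, it suffices to compare one step of the sampler with one step of the true reverse chain. In suitable coordinates the true step is $W=U+Z$, where $Z$ is standard Gaussian and $U$ is an independent shift, proportional to the error in predicting the noise $\xi_t$. The sampler's step is a centered Gaussian with covariance close to $I_d$.

The usual convexity bound, $\KL(\Law(W)\|\Law(Z))\le\frac12\E\ve U^2$, is too weak: its sum over the steps does not tend to zero as the grid is refined. Lemma~\ref{l:mix} replaces $U$ by $\E[U\mid W]$, the part of the shift that a single step reveals. The second moment of this part splits into a score error and a drop in mean-squared error (Lemma~\ref{l:step}), and the drops telescope (Theorem~\ref{t:core}). It then remains to compare $p_\delta$ with $\pdata$.

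\subsection*{Notation and definitions}

Let $\varphi_r$ be the density of $N(0,rI_d)$. If $Y=A+\sigma Z$ with $Z\sim N(0,I_d)$ independent of $A$, then differentiating the density $p_Y(y)=\E\varphi_{\sigma^2}(y-A)$ gives Tweedie's formula,
\begin{equation}\label{e:tweedie}
\E[Z\mid Y]=-\sigma\nabla\ln p_Y(Y).
\end{equation}
The best prediction of the noise in~\eqref{e:OU} and its mean-squared error are
\[
n_t:=\E[\xi_t\mid X_t]=-\sigma_t\nabla\ln p_t(X_t),\qquad M_t:=\E\ve{\xi_t-n_t}^2 .
\]
Since $M_t+\E\ve{n_t}^2=d$, both terms lie in $[0,d]$. Pinsker's inequality states that $\TV\le\sqrt{\KL/2}$. In particular,
\begin{equation}\label{e:shift}
\TV\bigl(N(x,\sigma^2I_d),N(y,\sigma^2I_d)\bigr)\le\frac{\ve{x-y}}{2\sigma}.
\end{equation}

\section{Bounding the KL divergence of one step}

\begin{lem}[Gaussian mixtures]\label{l:mix}
Let $W=U+Z$, where $Z\sim N(0,I_d)$ is independent of $U$ and $\E\ve U^2<\infty$. For $r=1+\kappa\ge1$,
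\[
\KL\bigl(\Law(W)\,\|\,N(0,rI_d)\bigr)\le\E\ve{\E[U\mid W]}^2+\frac{d\kappa^2}{2}.
\]
\end{lem}

\begin{proof}
The function
\[
f(x):=\ln\frac{p_W(x)}{\varphi_1(x)}=\ln\E e^{\an{U,x}-\ve U^2/2}
\]
is convex by H\"older's inequality. It lies between an affine function and $\ve x^2/2$, so $f(Z)$ and $f(W)$ are integrable. By~\eqref{e:tweedie}, $\nabla f(W)=W-\E[Z\mid W]=\E[U\mid W]$. Jensen's inequality gives $\E f(Z)\le\ln\E e^{f(Z)}=0$. Since $f$ lies above its tangent at $W$,
\begin{equation}\label{e:tangent}
\E f(W)\le\E[f(W)-f(Z)]\le\E\an{\nabla f(W),U}=\E\ve{\E[U\mid W]}^2 .
\end{equation}
This is the claim for $r=1$. For general $r$, the divergence has the additional term
\[
\E\ln\frac{\varphi_1(W)}{\varphi_r(W)}=\frac d2\ln r-\frac{\kappa}{2r}\E\ve W^2\le\frac d2\Bigl(\kappa-\frac\kappa r\Bigr)\le\frac{d\kappa^2}2,
\]
where we used $\E\ve W^2\ge d$.
\end{proof}

We now apply the lemma to a step from time $t$ to time $u<t$. The mixture arises because $X_u$ is Gaussian given $(X_0,X_t)$, as in \cite{HJA20}.

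\begin{lem}[One-step error]\label{l:step}
Let $0<u<t$, suppose $\ep_t<\infty$, and put $r=1+\kappa=(e^t-1)/(e^u-1)$. Let $Q(\cdot\mid y)$ be the law of the update~\eqref{e:ei} from time $t$ to time $u$, started at $y$. Then
\[
\E\KL\bigl(\Law(X_u\mid X_t)\,\|\,Q(\cdot\mid X_t)\bigr)\le\kappa(M_t-M_u)+4d\kappa^2+8\kappa\sigma_t^2\ep_t^2 .
\]
\end{lem}

\begin{proof}
Put $a=e^{-(t-u)/2}$, $v=1-a^2$, and $\beta=2/(1+a)\in[1,2]$. Then $r=\sigma_t^2/(a^2\sigma_u^2)$ and $\kappa=v/(a^2\sigma_u^2)$, so $rv=\kappa\sigma_t^2$ and $(\beta-1)^2\le v\le\kappa$. The forward step~\eqref{e:forward} and the sampler's step $y\mapsto z$ read
\[
X_t=aX_u+\sqrt v\,\zeta,\qquad az=y+\beta v\,s(y,t)+\sqrt v\,\eta .
\]
By~\eqref{e:OU}, $\xi_t$ is the first component of an orthogonal transformation of $(\xi_u,\zeta)$. Let $Z$ be the second:
\begin{equation}\label{e:rotate}
\xi_t=\frac{\xi_u+\sqrt\kappa\,\zeta}{\sqrt r},\qquad Z:=\frac{\sqrt\kappa\,\xi_u-\zeta}{\sqrt r}.
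\end{equation}
Thus $Z$ is standard Gaussian and independent of $(X_0,\xi_t)$, and $-\sqrt r\,\zeta=Z-\sqrt\kappa\,\xi_t$.

Given $X_t=y$, apply the affine bijection $x\mapsto\sqrt{r/v}\,\bigl(ax-y-\beta v\,s(y,t)\bigr)$. It sends $Q(\cdot\mid y)$ to $N(0,rI_d)$, and it sends $X_u$ to
\[
W=U+Z,\qquad U:=-\sqrt\kappa\,\bigl(\xi_t+\beta\sigma_ts(X_t,t)\bigr).
\]
The pairs $(W,X_t)$ and $(X_u,X_t)$ determine each other. Writing $n'=\E[\xi_t\mid X_u,X_t]$ and applying Lemma~\ref{l:mix} conditionally on $X_t$, we bound the expected divergence by
\begin{equation}\label{e:split}
\kappa\,\E\ve{n'+\beta\sigma_ts(X_t,t)}^2+\frac{d\kappa^2}2
=\kappa\,\E\ve{n'-n_t}^2+\kappa\,\E\ve{n_t+\beta\sigma_ts(X_t,t)}^2+\frac{d\kappa^2}2 .
\end{equation}
The equality holds because $\E[n'-n_t\mid X_t]=0$.

For the first term, conditioning on $(X_u,X_t)$ is the same as conditioning on $(X_u,\zeta)$, and $\zeta$ is independent of $(X_u,\xi_u)$. Hence~\eqref{e:rotate} gives $\xi_t-n'=(\xi_u-n_u)/\sqrt r$, and by Pythagoras' theorem
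\[
\E\ve{n'-n_t}^2=M_t-M_u/r\le M_t-M_u+d\kappa .
\]
For the second term, $n_t+\beta\sigma_ts=\beta\sigma_t(s-\nabla\ln p_t)-(\beta-1)n_t$ has second moment at most $8\sigma_t^2\ep_t^2+2d\kappa$. Substituting both bounds into~\eqref{e:split} completes the proof.
\end{proof}

\section{Guarantees under $L^2$ score error}

\subsection{TV error guarantees}

All three main theorems follow from the next statement.

\begin{thm}[DDPM with early stopping]\label{t:core}
Let $0<\ep,\delta<1$, and suppose $\E\ve{X_0}\le R$ with $R\ge1$. Set
\[
\ell=\ln\frac{4R^2}{\ep^2\delta},\qquad N=\Bigl\lceil\frac{36d\ell^2}{\ep^2}\Bigr\rceil,\qquad
e^{\tau_k}-1=(e^\delta-1)\,e^{\ell(N-k)/N}\quad(0\le k\le N).
\]
If $\sigma_t\ep_t\le\ep/(6\sqrt\ell)$ at every grid time, then $\TV(q,p_\delta)\le\ep$. In particular, this holds under Assumption~\ref{a:score} whenever
\begin{equation}\label{e:threshold}
\ep_\sigma\le\frac{\ep}{9}\sqrt{\frac\delta\ell}.
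\end{equation}
\end{thm}

\begin{proof}
Every step has the same value $\kappa=e^{\ell/N}-1\le2\ell/N$. Let $\mathbf P$ be the law of the Markov chain $(X_{\tau_0},\dots,X_{\tau_N})$, and let $\mathbf Q$ be the law of the chain~\eqref{e:ei} started from $p_T$. By the chain rule, $\KL(\mathbf P\|\mathbf Q)$ is the sum of the expected divergences in Lemma~\ref{l:step}. The differences $M_{\tau_k}-M_{\tau_{k+1}}$ sum to at most $d$, and $\ell\ge1$, so
\[
\KL(\mathbf P\|\mathbf Q)\le d\kappa+4Nd\kappa^2+8N\kappa\,\frac{\ep^2}{36\ell}
\le\frac{18d\ell^2}{N}+\frac{4\ep^2}{9}\le\ep^2 .
\]
By Pinsker's inequality, the final marginals are within $\ep/\sqrt2$ in TV distance. Starting the sampler from $N(0,\sigma_T^2I_d)$ instead of $p_T$ changes its output law by at most
\begin{equation}\label{e:init}
\TV\bigl(p_T,N(0,\sigma_T^2I_d)\bigr)\le\frac{m_T\,\E\ve{X_0}}{2\sigma_T}\le\frac{R}{2\sqrt{e^T-1}}\le\frac\ep4 ,
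\end{equation}
by~\eqref{e:shift} applied conditionally on $X_0$, and $e^T-1\ge\delta e^\ell$. The two errors sum to less than $\ep$. The last assertion follows from $\sigma_t\ep_t\le\ep_\sigma/\sigma_\delta$ and $\sigma_\delta^2\ge\delta/2$.
\end{proof}

The moment assumption enters only in~\eqref{e:init}. If we know only that $\mathbb P(\ve{X_0}>R)\le\ep$, that bound increases by $\ep$, and we obtain $\TV(q,p_\delta)\le2\ep$. This gives, for arbitrary tails, the TV estimate for $p_\delta$ that \cite{LLT23} draw from their Theorem 7.2. That intermediate theorem also has a separate $\chi^2$ tolerance. Their main results set it equal to $\etv$, and we do not track it separately.

\begin{proof}[Proof of Theorem~\ref{t:tv}]
Let $p=e^{-V}$ and $Z\sim N(0,I_d)$. For any $\sigma>0$, Jensen's inequality and smoothness give
\begin{equation}\label{e:smooth}
(p*\varphi_{\sigma^2})(x)=\E e^{-V(x+\sigma Z)}\ge e^{-\E V(x+\sigma Z)}\ge p(x)\,e^{-Ld\sigma^2/2}.
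\end{equation}
Hence $\TV(p,p*\varphi_{\sigma_\delta^2})\le Ld\delta/2$. Next, by~\eqref{e:shift} and $1-m_\delta\le\sigma_\delta^2\le\delta$,
\[
\TV(p*\varphi_{\sigma_\delta^2},p_\delta)\le\frac{(1-m_\delta)R}{2\sigma_\delta}\le\frac{R\sqrt\delta}2 .
\]
So $\delta=\min\{\etv/(2Ld),\ \etv^2/(4R^2)\}$ gives $\TV(\pdata,p_\delta)\le\etv/2$. Now apply Theorem~\ref{t:core} with $\ep=\etv/2$. Condition~\eqref{e:threshold} is the stated threshold.
\end{proof}

\subsection{Wasserstein error guarantees}

Under Assumption~\ref{a:bd} with $R\ge\sqrt d$, and for $\delta<1$,
\begin{equation}\label{e:w2}
\E\ve{X_\delta-X_0}^2=(1-m_\delta)^2\,\E\ve{X_0}^2+d\sigma_\delta^2\le2R^2\delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:tvw}]
Apply Theorem~\ref{t:core} with $\ep=\etv$ and $\delta=\ew^2/(2R^2)$, and use~\eqref{e:w2}.
\end{proof}

This proof uses only $\E\ve{X_0}^2\le R^2$, so Theorem~\ref{t:tvw} extends to all data with a finite second moment.

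\begin{proof}[Proof of Theorem~\ref{t:w}]
Let $\Pi(z)=z$ if $\ve z\le2R$, and $\Pi(z)=0$ otherwise. For $\ve x\le R$ we have $\ve{\Pi(z)-x}\le\min\{\ve{z-x},3R\}$. Apply Theorem~\ref{t:core} with $\ep=\delta=\ew^2/(11R^2)$, and couple $z_N$ to $(X_0,X_\delta)$ so that $\mathbb P(z_N\ne X_\delta)\le\ep$. By~\eqref{e:w2},
\[
W_2(\widehat q,\pdata)^2\le\E\ve{\Pi(z_N)-X_0}^2\le2R^2\delta+9R^2\ep=\ew^2 .\qedhere
\]
\end{proof}

\appendix

\section{Comparison with the original thresholds}\label{s:compare}

This appendix supports the table in Section~\ref{s:main}. The proofs above do not depend on it.

\paragraph{The unstarred entries.}
The first two rows follow from $\etv<1$, $\ew\le R$, and $C,R,d\ge1$. For the third it suffices to show $R^{14}L^5\gtrsim R+\sqrt{Ld}$, which is clear when $L\ge1$. In general, \eqref{e:smooth} with $\sigma^2=1/L$ gives $p\le(eL/2\pi)^{d/2}$. The ball of radius $2R$ about the origin has mass at least $1/2$ by Markov's inequality, and volume at most $(2\pi e/d)^{d/2}(2R)^d$. Thus $1/2\le(2eR\sqrt{L/d})^d$, so $LR^2\ge d/(16e^2)$. Therefore
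\[
R^{14}L^5=R^4(LR^2)^5\gtrsim R^4(1+R\sqrt L)\ge R+\sqrt{Ld}.
\]

\paragraph{The starred entries.}
These assert that, under~\eqref{e:hess}, the tolerated $\ep_\sigma$ depends at most logarithmically on $\ew$ or on $L$. Our theorems confirm them when $\ew\ge R\etv^3/(C^2d)$ and when $L\le C^4d/\etv^5$, respectively. The following example shows that they fail as $\ew\to0$ or $L\to\infty$.

\begin{prop}\label{p:counter}
Let $d=R=C=1$ and $0<b\le1/2$. In each case below, \eqref{e:hess} holds, and there is a score estimate satisfying Assumption~\ref{a:score} with $\ep_\sigma=b$ such that the conclusion holds for every grid.
\begin{enumerate}
\item If $\pdata$ is the point mass at $b$, then every $\nu$ with $\TV(q,\nu)\le1/4$ has $W_2(\nu,\pdata)\ge b/2$.
\item If $\pdata=N(b,b^2)$, so that $L=b^{-2}$, then $\TV(q,\pdata)>1/3$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $\pdata=N(b,w)$ with $w\in\{0,b^2\}$. Then $p_t=N(m_tb,\sigma_t^2+m_t^2w)$, which satisfies~\eqref{e:hess}. The estimate $s(x,t)=-x/(\sigma_t^2+m_t^2w)$ differs from the score by at most $b/\sigma_t^2$ everywhere. It is odd in $x$, so $q$ is symmetric and gives mass at least $1/2$ to $(-\infty,0]$. In the first case, $\nu$ gives this half-line mass at least $1/4$, so $W_2(\nu,\pdata)^2\ge b^2/4$. In the second case, $\pdata$ gives it mass less than $0.16$.
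\end{proof}

The discrepancy comes from the last display in the proof of \cite[Theorem 7.2]{LLT23}. In the notation there, $\sum_ku_k^{-1/3}$ has order $B\ep_\chi^{-2}\delta^{-1/3}$ rather than $B\ep_\chi^{-2}$, which puts an extra factor $\sqrt\delta$ in the threshold.

Logarithmic dependence on $\ew$ and $L$ does hold if Assumption~\ref{a:score} is strengthened to $\ep_t^2\le\ep_\sigma^2/\sigma_t^2$, the scaling used in \cite{GPPX24}. By the first assertion of Theorem~\ref{t:core}, $\ep_\sigma=\wO(\etv)$ then suffices in both Theorem~\ref{t:tvw} and Theorem~\ref{t:tv}, with no Hessian bound.

\end{document}
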